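\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\best}{BR}
\DeclareMathOperator{\med}{med}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{On settling and cycling in infinite supermodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks whether random asynchronous best-response dynamics approach equilibrium in binary-action supermodular games with countably many players, bounded neighbourhoods and unique best responses.
Play \emph{settles} if every player's expected share of time spent not best responding tends to zero.
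With finite-range interaction on the line, play always settles.
In the plane it need not.
I construct a translation-invariant finite-range game, and a translation-invariant initial distribution, under which nearly the whole population alternates between the two actions for ever.
Such cycles require a delicate balance between \emph{contagion up} and \emph{contagion down}.
For any given game and initial distribution, play settles at all relative speeds of these two processes outside a set of Hausdorff dimension zero.
\end{abstract}

\clearpage
\section{Introduction}\label{sec:intro}

In a finite supermodular game with two actions, an equilibrium can be reached from any profile by first exhausting the profitable downward revisions and then the upward ones.
\citet{Neary2026} calls these processes \emph{contagion down} and \emph{contagion up}.
He shows that they confine the reachable equilibria to an envelope that can only shrink, although play itself may cycle.
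If finitely many players revise at independent random times, any cycle is eventually broken, because sooner or later they move in the right order.

Much of the theory of local interaction, however, is set in infinite populations \citep{Blume1993,Blume1995,Morris2000}, where this argument says nothing.
The two contagions run side by side, neither need ever finish, and in general there is no potential function to stop each from undoing the work of the other.
Do strategic complementarities still lead play towards equilibrium?

I study this question for games with two actions, unique best responses and neighbourhoods of bounded size.
Say that play \emph{settles} if the expected share of time that each player spends not best responding tends to zero.
For finite-range games on $\Z^d$ under the standard dynamics, in which players best respond at independent Poisson times, the answer is this:
\begin{quote}
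\emph{Play settles in every game and from every initial profile if and only if $d=1$.}
\end{quote}

The main result is the failure in the plane (Theorem~\ref{thm:plane}).
There is a game on $\Z^2$, with the same local payoff function for everybody, in which 99\% of the population choose the high action, then 99\% choose the low action, and so on with a fixed period for ever.
There are no aggregate shocks, nobody looks ahead, and nobody observes the time.
The initial distribution is translation invariant but highly structured.
It arranges a small minority of the players into a network that keeps time by averaging out the randomness in its members' revisions.
On the line this cannot be done, because too few players are within reach of any one of them (Theorem~\ref{thm:line}).

The remaining result shows that cycles are exceptional on every network (Theorem~\ref{thm:speed}).
Let upward revisions occur at rate $2\theta$ and downward revisions at rate $2(1-\theta)$, so that $\theta=1/2$ is the standard case.
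Averaged over $\theta$, the probability that a given player is not best responding at time $t$ is at most $1/(2t)$.
The bound does not depend on the payoffs, the network or the size of the population.
Moreover, for a given game and initial distribution, the values of $\theta$ at which play fails to settle form a set of Hausdorff dimension zero.

Section~\ref{sec:model} sets out the model and an inequality relating the two contagions.
Sections~\ref{sec:speed} and~\ref{sec:line} use it to prove the two settling results.
Section~\ref{sec:example} gives an example that becomes a component of the planar construction in Section~\ref{sec:plane}.
Section~\ref{sec:conclusion} lists some open questions.

\subsection*{Relation to the literature}

\citet{Topkis1979} and \citet{Vives1990} establish convergence from sufficiently high or low profiles, and \citet{MilgromRoberts1990} bound adaptive play by the extremal equilibria.
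For finite binary-action games, \citet[Proposition~2]{Arditti2021} and \citet{Neary2026} identify the least and greatest reachable equilibria by composing the two contagions in opposite orders.
My starting point is that the ordering of these two compositions already holds for single revisions.

In infinite populations, convergence is usually proved with an energy function, which requires symmetric influence.
This is the approach of \citet{NandaNewmanStein2000} for zero-temperature Ising models, and of \citet{TamuzTessler2015} for majority dynamics on undirected graphs of slow growth.
Theorems~\ref{thm:speed} and~\ref{thm:line} require no symmetry.
Their proofs use semigroup interpolation in the manner of \citet{BakryEmery1985}.
Theorem~\ref{thm:speed} is similar in spirit to the generic convergence theorem of \citet{Hirsch1985} for cooperative differential equations, but here the initial condition is arbitrary and the speed is generic.

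The results also bear on interacting particle systems.
\citet{Mountford1995} and \citet{RamirezVaradhan1996} show that every limit distribution of a finite-range system on the line is stationary.
Theorem~\ref{thm:line} exploits the same slow growth of the region of influence, and shows that in supermodular games the limits are concentrated on equilibria.
Time-periodic distributions are constructed by \citet{JahnelKulske2014} in three dimensions, and by \citet{JahnelKoppl2024} in one and two dimensions using long-range interaction.
I know of no earlier finite-range example in the plane.
\citet{Grinstein1993} argue heuristically that generic noisy short-range systems in the plane cannot sustain such oscillations.
My example is not generic and has no mistakes, so it does not conflict with that view.

The construction borrows several devices.
Reducing noise by majority vote goes back to \citet{vonNeumann1956}, and organising such corrections hierarchically on a lattice is central to \citet{Gacs2001}.
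Encoding instructions in incomparable configurations, so that a monotone rule can read them, is used by \citet{Melliti2016}.

\section{Infinite games and directional contagion}\label{sec:model}

Let $N$ be a finite or countable set of players, each with actions $0<1$.
Profiles $\x\in\{0,1\}^N$ are ordered componentwise.
Player $i$'s payoff depends on her own action and those of her \emph{neighbours} $N_i\subseteq N\setminus\{i\}$, where $|N_i|\leq\Delta$ for some $\Delta\geq1$.
The neighbour relation need not be symmetric.
Write $B_i(r)$ for the set of players reached from $i$ in at most $r$ steps from a player to one of her neighbours.

Throughout, a \emph{game} is one of this form with increasing differences and unique best responses.
Each $\best_i(\x)$ is then a nondecreasing function of the actions in $N_i$.
Conversely, any such family of functions arises from the supermodular payoffs $x_i(2\best_i(\x)-1)$, so I specify games by their best responses.
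Player $i$ is \emph{dissatisfied} if $x_i\neq\best_i(\x)$.
A game on $\Z^d$ has \emph{finite range} if neighbours are a bounded distance apart.
It is \emph{translation invariant} if all the $\best_i$ are translates of one function.

Let $U_j$ replace $x_j$ by $\max\{x_j,\best_j(\x)\}$, and let $D_j$ replace it by $\min\{x_j,\best_j(\x)\}$.
Both maps preserve the order on profiles.
In the dynamics with \emph{speed} $\theta\in[0,1]$, each $U_j$ is applied at rate $2\theta$ and each $D_j$ at rate $2(1-\theta)$, at independent Poisson times.
Denote the profile at time $t$ by $\X(t)$.
When $\theta=1/2$, every dissatisfied player switches at rate one.
These are the \emph{standard dynamics}, and they can equally be generated by letting each player best respond at the times of her own rate-one Poisson process.

When $\theta=1$, play from $\x$ increases to $U(\x)$, the least profile above $\x$ with no profitable upward revision.
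This is contagion up.
When $\theta=0$, play decreases to the corresponding profile $D(\x)$.

Given an initial distribution, let $u_i(\theta,t)$ be the probability that $i$ is dissatisfied at time $t$.
Play \emph{settles} if
\[
\lim_{T\to\infty}\frac1T\int_0^T u_i(\theta,t)\,dt=0\qquad\text{for every }i\in N.
\]

Infinite populations are handled by the usual tracing of influence backwards in time \citep[see][]{Liggett1985}.
A \emph{chain} of length $k$ from $i$ is a sequence $i=i_0,i_1,\ldots,i_k$ with $i_{l+1}\in N_{i_l}$, together with revision times of $i_0,\ldots,i_{k-1}$ that are decreasing and lie in $[0,t]$.
Since each player revises at total rate at most two,
\begin{equation}\label{eq:chains}
\E[\text{number of chains of length greater than }r]
\leq\sum_{k>r}\frac{(2\Delta t)^k}{k!}\leq e^{2e\Delta t-r}.
\end{equation}
The action $X_i(t)$ is determined by the revisions and initial actions along these finitely many chains.
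So the process is well defined, and the distribution of $\X(t)$ is weakly continuous in the initial distribution.
Also, if we freeze all players outside $B_i(r)$ and let $r\to\infty$, the values of $\E X_i(t)$ and $u_i(\theta,t)$ in these finite games converge to their values in the original game.

For a finite population, define operators on functions of the profile by
\[
L^+f(\x)=\sum_j\big[f(U_j\x)-f(\x)\big],\qquad
L^-f(\x)=\sum_j\big[f(D_j\x)-f(\x)\big].
\]
Starting from $\x$, we have $\E f(\X(t))=e^{Q}f(\x)$, where $Q=2\theta tL^++2(1-\theta)tL^-$.
The next result says that an extra dose of either contagion has at least as much effect when given early as when given at the end.

\begin{proposition}[Early and late contagion]\label{prop:early}
Suppose $N$ is finite.
Let $Q=\alpha L^++\beta L^-$ with $\alpha,\beta\geq0$.
For every nondecreasing $f$ and every $s\in[0,1]$,
\[
e^{(1-s)Q}L^+e^{sQ}f\geq e^QL^+f,
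\qquad
e^{(1-s)Q}L^-e^{sQ}f\leq e^QL^-f.
\]
\end{proposition}

\begin{proof}
We first check that $U_jD_k\x\leq D_kU_j\x$.
If $j=k$, both sides give $j$ her best response.
If $j\neq k$, the inequality holds in coordinate $j$ because $\best_j(D_k\x)\leq\best_j(\x)$, and in coordinate $k$ because $\best_k(\x)\leq\best_k(U_j\x)$.
Hence $C=L^+L^--L^-L^+$ satisfies
\[
Cf(\x)=\sum_{j,k}\big[f(D_kU_j\x)-f(U_jD_k\x)\big]\geq0
\]
for every nondecreasing $f$.

The derivatives in $s$ of the two left-hand sides in the proposition are $\beta e^{(1-s)Q}Ce^{sQ}f$ and $-\alpha e^{(1-s)Q}Ce^{sQ}f$.
The function $e^{sQ}f$ is nondecreasing because every revision preserves order, and $e^{(1-s)Q}$ preserves nonnegativity.
So the first derivative is nonnegative and the second is nonpositive.
At $s=0$ both inequalities are equalities.
\end{proof}

\section{Settling at almost every speed}\label{sec:speed}

Raising $\theta$ makes a player more likely to choose $1$ at time $t$.
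Proposition~\ref{prop:early} implies that this probability rises at a rate of at least $2t$ times her probability of being dissatisfied.
But it can rise by at most one in total.

\begin{theorem}[Generic settling]\label{thm:speed}
Fix a game and an initial distribution.
\begin{enumerate}[label=(\roman*)]
\item For every player $i$ and every $t>0$,
\[
\int_0^1u_i(\theta,t)\,d\theta\leq\frac{\E\big[U(\X(0))_i-D(\X(0))_i\big]}{2t}\leq\frac1{2t}.
\]
\item The set of $\theta$ for which play does not settle has Hausdorff dimension zero.
\item For Lebesgue-almost every $\theta$, almost surely, each player changes her action $o\big(\log T\,(\log\log T)^2\big)$ times during $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho(\theta,t)=\E X_i(t)$.

\medskip
\noindent\emph{Step 1: The average over speeds.}
Suppose first that $N$ is finite and the initial profile is $\x$.
With $Q=\alpha L^++\beta L^-$, we have $\partial_\alpha e^Q=\int_0^1e^{(1-s)Q}L^+e^{sQ}ds$, and similarly for $\beta$.
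Proposition~\ref{prop:early} therefore gives
\begin{equation}\label{eq:partial}
\partial_\alpha e^Qf\geq e^QL^+f\geq0,\qquad
\partial_\beta e^Qf\leq e^QL^-f\leq0
\end{equation}
for nondecreasing $f$.
Take $f(\x)=x_i$.
Then $L^+f$ indicates that $i$ wants to move up, and $-L^-f$ that she wants to move down.
Setting $(\alpha,\beta)=(2\theta t,2(1-\theta)t)$ gives $\partial_\theta\rho\geq2tu_i$.
Thus
\begin{equation}\label{eq:integrated}
\rho(\theta_2,t)-\rho(\theta_1,t)\geq2t\int_{\theta_1}^{\theta_2}u_i(\theta,t)\,d\theta
\qquad(\theta_1\leq\theta_2).
\end{equation}
This extends to infinite $N$ by finite approximation, and to random initial profiles by averaging.
Taking $\theta_1=0$ and $\theta_2=1$ proves (i).

\medskip
\noindent\emph{Step 2: A bound at each speed.}
Return to the finite case, keep $f(\x)=x_i$, and write $\Phi(\alpha,\beta)=e^Qf(\x)$.
Applying \eqref{eq:partial} to the nondecreasing function $e^{(1-h)L^+}f$ shows that $e^{Q+hL^+}e^{(1-h)L^+}f$ is nondecreasing in $h\in[0,1]$.
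Hence $\Phi(\alpha+1,\beta)\geq e^Qe^{L^+}f(\x)$.
Under contagion up, a player who wants to move up continues to want this until she revises.
So $e^{L^+}f\geq f+(1-e^{-1})L^+f$.
Combining this with the symmetric argument for contagion down,
\[
\Phi(\alpha+1,\beta)-\Phi(\alpha,\beta+1)\geq\tfrac12\,e^Q(L^+-L^-)f(\x).
\]
By \eqref{eq:partial}, $\Phi$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.
It follows that
\begin{equation}\label{eq:jump}
\rho(\theta+1/T,t)-\rho(\theta-1/T,t)\geq\tfrac12u_i(\theta,t)
\end{equation}
whenever $t\geq T$ and $1/T\leq\theta\leq1-1/T$.
Like \eqref{eq:integrated}, this extends to the general case.

\medskip
\noindent\emph{Step 3: The exceptional set.}
Let $T=2^k$, and let $A_k$ be the set of $\theta$ for which the average of $u_i(\theta,\cdot)$ over $[T,2T]$ exceeds $k^{-2}$.
The average of $\rho(\theta,\cdot)$ over $[T,2T]$ is nondecreasing in $\theta$ and lies in $[0,1]$.
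By \eqref{eq:jump}, $A_k\cap[1/T,1-1/T]$ contains at most $2k^2$ points that are pairwise more than $2/T$ apart.
So $A_k$ is covered by $2k^2+2$ intervals of length $4\cdot2^{-k}$.
Since $\sum_kk^22^{-k\gamma}<\infty$ for every $\gamma>0$, the set of $\theta$ lying in infinitely many $A_k$ has dimension zero.
For all other $\theta$, the time average of $u_i$ tends to zero.
A countable union over players proves (ii).

\medskip
\noindent\emph{Step 4: Counting switches.}
Let $S(T)$ be the number of switches by $i$ during $[0,T]$.
Then $\E S(T)\leq2\int_0^Tu_i(\theta,t)\,dt$, so (i) gives $\int_0^1\E S(T)\,d\theta\leq1+\log(2T)$ for $T\geq1$.
Hence $\sum_kS(\exp(2^k))/(k^22^k)$ is almost surely finite for almost every $\theta$.
Its terms tend to zero, and $S$ is nondecreasing, which proves (iii).
\end{proof}

Part (i) also has content in finite populations.
Given $t$ and $\delta>0$, the expected fraction of dissatisfied players at time $t$ is at most $1/(2\delta t)$ for all speeds outside a set of measure $\delta$, however many players there are.

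\section{Settling on the line}\label{sec:line}

Theorem~\ref{thm:speed} is silent about any particular speed, including the standard one.
On networks that grow slowly enough, no interior speed is exceptional.

\begin{theorem}[Slowly growing networks]\label{thm:line}
For every game, initial distribution, player $i$, speed $\theta\in(0,1)$ and $t>0$,
\[
u_i(\theta,t)^2\int_0^t\frac{dr}{|B_i(r)|}\leq\frac{6\Delta}{\min\{\theta,1-\theta\}}.
\]
If $\sum_r1/|B_i(r)|=\infty$ for every $i$, then play settles, and every weak limit point of the distribution of $\X(t)$ as $t\to\infty$ is concentrated on Nash equilibria.
This applies to every finite-range game on $\Z$, where $u_i(\theta,t)=O(1/\sqrt{\log t})$.
\end{theorem}

The idea is as follows.
If a player is likely to be dissatisfied at time $t$, her action then must be sensitive to revisions at every earlier date.
When few players can reach her, this sensitivity is concentrated on few revisions, whose random timing would give her action more variance than a binary variable can have.

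\begin{proof}
It suffices to prove the inequality for finite $N$ and a fixed initial profile.
Let $L=2\theta L^++2(1-\theta)L^-$, $P_s=e^{sL}$ and $\kappa=2\min\{\theta,1-\theta\}$.
Let $f(\x)=x_i$ and $f_s=P_sf$.
Write $\x^j$ for $\x$ with $j$'s action reversed.
Since $f_s$ is nondecreasing,
\begin{align*}
G_s(\x)&:=(L^+-L^-)f_s(\x)=\sum_{j\text{ dissatisfied}}|f_s(\x^j)-f_s(\x)|,\\
\Gamma_s(\x)&:=\big(L(f_s^2)-2f_sLf_s\big)(\x)\geq\kappa\sum_{j\text{ dissatisfied}}|f_s(\x^j)-f_s(\x)|^2.
\end{align*}
Proposition~\ref{prop:early} gives $u_i(\theta,t)\leq P_{t-s}G_s$ for $0\leq s\leq t$, where the right side is evaluated at the initial profile.
Differentiating $P_{t-s}(f_s^2)$ in $s$ gives
\begin{equation}\label{eq:variance}
\int_0^tP_{t-s}\Gamma_s\,ds=\operatorname{Var}X_i(t)\leq\tfrac14.
\end{equation}

Reversing $x_j$ can affect $X_i(s)$ only if some chain ends at $j$.
By \eqref{eq:chains}, the players outside $B_i(7\Delta s)$ contribute at most $e^{-s}$ to $G_s$.
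Applying the Cauchy--Schwarz inequality to the other players, and then Jensen's inequality,
\[
u_i(\theta,t)^2\leq P_{t-s}(G_s^2)\leq2e^{-2s}+\frac2\kappa\,|B_i(7\Delta s)|\,P_{t-s}\Gamma_s.
\]
Divide by $|B_i(7\Delta s)|\geq1$, integrate over $s$, and use \eqref{eq:variance}:
\[
\frac{u_i(\theta,t)^2}{7\Delta}\int_0^{7\Delta t}\frac{dr}{|B_i(r)|}\leq1+\frac1{2\kappa}\leq\frac3{2\kappa}.
\]
This implies the stated inequality.
The claim about limit points follows because dissatisfaction depends on finitely many coordinates.
On $\Z$ we have $|B_i(r)|=O(1+r)$.
\end{proof}

\section{An example}\label{sec:example}

Let the players be $0,1,2,\ldots$, and let each wish to copy the next: $\best_i(\x)=x_{i+1}$.
Say there is a \emph{front} at $i$ if $x_i\neq x_{i+1}$.
Fronts step towards player $0$, at rate $2\theta$ if they carry action $1$ and at rate $2(1-\theta)$ if they carry action $0$.
Two fronts that meet disappear.

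Start with fronts at $2,4,8,\ldots$, and let $1/3<\theta<2/3$.
Neither rate is as much as twice the other.
By Poisson tail bounds and the Borel--Cantelli lemma, all but finitely many fronts reach player $0$.
She therefore switches about $\log_2T$ times by time $T$.
So settling does not mean that players stop moving, and the factor $\log T$ in Theorem~\ref{thm:speed}(iii) is needed.

Call a finite line of such copiers a \emph{wire}.
Under the standard dynamics, an isolated front crosses a wire of $\ell$ players in a time with mean $\ell$ and standard deviation $\sqrt\ell$.
A wire can thus be expected to carry an oscillation whose period is much longer than $\sqrt\ell$, though it blurs the timing.

\section{Cycling in the plane}\label{sec:plane}

\begin{theorem}[A population-wide cycle]\label{thm:plane}
For every $\varepsilon\in(0,1/2)$ there are a translation-invariant finite-range game on $\Z^2$, a number $H>0$ and a translation-invariant initial distribution with the following properties.
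Under the standard dynamics, $\X(t+2H)$ has the same distribution as $\X(t)$ for all $t\geq0$, and for every player $i$,
\[
\Prob(X_i(t)=1)\geq1-\varepsilon\ \text{ on }\big[\tfrac H4,\tfrac{3H}4\big],
\qquad
\Prob(X_i(t)=1)\leq\varepsilon\ \text{ on }\big[\tfrac{5H}4,\tfrac{7H}4\big].
\]
In particular, there are initial profiles from which play does not settle.
The same holds on $\Z^d$ for every $d\geq2$.
\end{theorem}

The construction sends slow oscillations inwards from far away, along wires.
Players called \emph{hubs} follow the majority of their incoming wires, which serves two purposes.
The majority of several staggered slow oscillations is a faster oscillation.
And the majority of many copies of one front switches at their median arrival time, which is more accurate than any single arrival time.

The difficulty is that the median needs more independent copies than there is room for in the plane.
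I obtain most of them by reading the same source through wires of different lengths.
Fronts that arrive together then left the source in different cycles, and the lengths can be chosen so that their timing errors are independent.

The following lemma measures the gain in accuracy.

\begin{lemma}[Medians]\label{lem:median}
The following holds for all sufficiently large odd $m$.
Let $K=m^6$ and $\sigma\geq m^3$.
Let $\xi_1,\ldots,\xi_K,G_1,\ldots,G_K,E$ be independent, where $\E e^{|\xi_k|/\sigma}\leq2$, $E$ is a standard exponential, and $G_k$ is a sum of $\ell_k\in[\sigma^2,2\sigma^2]$ independent standard exponentials.
Put $\eta_k=\xi_k+G_k-\ell_k$.
Then there is a constant $\mu$ with $|\mu|\leq5\sigma$ such that
\[
\E\exp\Big(\frac{m^{5/2}}{\sigma}\,\big|\med(\eta_1,\ldots,\eta_K)+E-\mu\big|\Big)\leq2.
\]
\end{lemma}

\begin{proof}
Below, $c$ denotes a positive absolute constant that may change from line to line.
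Since $-\log(1-z)-z\leq z^2$ for $|z|\leq1/2$, we have $\E e^{\pm(G_k-\ell_k)/\sigma}\leq e^2$.
Hence
\begin{equation}\label{eq:thirty}
\E e^{|\eta_k|/\sigma}\leq4e^2<30.
\end{equation}
This uses only the upper bound on $\ell_k$.
Let $F$ be the average of the distribution functions of the $\eta_k$, and choose $\mu$ with $F(\mu)=1/2$.
By \eqref{eq:thirty}, $|\mu|\leq5\sigma$.

For large $m$, Stirling's formula shows that the density of $G_k-\ell_k$ is at least $c/\sigma$ on $[-27\sigma,27\sigma]$.
Also $\Prob(|\xi_k|\leq2\sigma)\geq1/2$.
So the density of $\eta_k$ is at least $c/\sigma$ on $[-25\sigma,25\sigma]$.
Put $p=1-F(\mu+z\sigma)$.
For $0\leq z\leq20$ we get $p\leq1/2-cz$.
For $z\geq20$, \eqref{eq:thirty} gives $p\leq30e^{5-z}\leq e^{-z/2}/4$.

If $K$ independent events have average probability $p\leq1/2$, the Chernoff bound says that at least half of them occur with probability at most $(4p(1-p))^{K/2}$.
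Treating the lower tail in the same way, we obtain
\[
\Prob\big(|\med(\eta)-\mu|>z\sigma\big)\leq2\exp\big(-cK\min\{z,z^2\}\big).
\]
So $V=m^{5/2}|\med(\eta)-\mu|/\sigma$ satisfies $\Prob(V>y)\leq2\exp(-cm\min\{y,y^2\})$.
Thus $\E e^V\to1$ as $m\to\infty$, uniformly over the data.
Since $m^{5/2}/\sigma\leq m^{-1/2}$, also $\E\exp(m^{5/2}E/\sigma)\to1$.
The claim follows by independence.
\end{proof}

Write $s_H(t)=1$ if $\lfloor t/H\rfloor$ is even, and $s_H(t)=0$ otherwise.
I first make some players follow $s_H$ in a game that is not translation invariant.

\begin{proposition}[A network that keeps time]\label{prop:clock}
For every $\delta>0$ there are arbitrarily large $H$ for which the following exist: a finite-range game on $\Z^2$, an initial distribution, and a set of players called \emph{roots}, such that every site is within a bounded distance of a root and, under the standard dynamics,
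\begin{equation}\label{eq:clock}
\Prob\big(X_i(t)=s_H(t)\big)\geq1-\delta
\end{equation}
for every root $i$ and every $t\geq0$ at distance more than $H/10$ from $H\Z$.
Each player either has $0$ as a dominant action or follows the majority of an odd number of neighbours.
\end{proposition}

\begin{proof}
Fix an odd $m\geq3$ as in Lemma~\ref{lem:median}, and let $n_0$ be large.
For $n\geq n_0$ put
\[
H_n=m^{3n},\qquad g_n=2m^{5n},\qquad T_n=m^{9n},
\]
and let $H=H_{n_0}$.
Note that $g_n$ is a multiple of $2H_{n+1}$, and that
\begin{equation}\label{eq:ratio}
H_n/\sqrt{g_{n+1}}=m^{(n-5)/2}/\sqrt2.
\end{equation}

\medskip
\noindent\emph{Step 1: The network.}
An \emph{$n$-block} is a square $m^{5n}z+\{0,\ldots,m^{5n}-1\}^2$ with $z\in\Z^2$.
Take an alphabet of $m^4$ letters, divided into \emph{classes} $c=0,\ldots,m^3-1$ of $m$ letters each.
There is one \emph{hub of level $n$} for each $n$-block and each word of length $n-n_0$.
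The roots are the hubs of level $n_0$.

The \emph{sources} of a level-$n$ hub are the $m^4$ hubs of the enclosing $(n+1)$-block whose words extend hers by one letter.
The class of a source is that of its last letter.
From each source to the hub run $m^5$ separate wires, one of each length
\[
d\,g_n,\qquad m^5\leq d<2m^5.
\]
These lengths lie in $[g_{n+1},2g_{n+1})$.
The first player of a wire copies the source, and each later player copies the one before.
The hub follows the majority of the last players of her $m^9$ incoming wires.
The players on these wires are also assigned level $n$.

Say that $w'$ is \emph{upstream} of $w$ if $w'\in B_w(r)$ for some $r$.
Distinct sources of a hub have no upstream player in common, since their words have no common extension.

\medskip
\noindent\emph{Step 2: Placing the network in the plane.}
Assign to each word of length $n-n_0$ a residue class modulo $m^{5n}$, so that the classes of all words, of all lengths, are disjoint subsets of $\Z$.
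This can be done greedily in order of length, because each modulus divides the next and $\sum_{n\geq n_0}m^{4(n-n_0)-5n}<1$.
Put each hub at the site of her block whose two coordinates both lie in the residue class of her word.

Consider a wire of $\ell$ players from $v'$ to a level-$n$ hub $v$, and put $S=m^{5(n+1)}$.
The two hubs are less than $2S$ lattice steps apart, and $2S\leq\ell<4S$.
Place the players along a walk of $\ell+1$ steps that follows first the row of $v'$ and then the column of $v$.
The walk uses up its surplus steps at the start, by going west and returning, with one pause if parity requires it.
It visits each site at most four times and stays within $4S$ of both ends.

Now fix a site.
If a wire passes it along a row, that row determines the word of $v'$, and hence $S$.
At most nine hubs with this word lie on the row within distance $4S$, and each sends out $m^{15}$ wires.
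If a wire passes it along a column, that column determines the word of $v$.
At most $9m^5$ hubs with this word lie on the column within distance $4S$, and each receives $m^9$ wires.
So the number of players per site is bounded.

Replace each site by a square of fixed size, large enough to give each player her own site.
Fill the empty sites with players for whom $0$ is dominant.
The resulting game has finite range, and every site is within a bounded distance of a root.

\medskip
\noindent\emph{Step 3: A plan.}
Fix $n_1>n_0$.
For now, keep only the players of levels below $n_1$ and the hubs of level $n_1$, and prescribe the actions of the latter.

Each player $w$ is given a phase $\phi_w$ and a half-period $h_w$.
Her $j$th switch, for $j\in\Z$, is \emph{due} at $\phi_w+jh_w$.
It is upward if $j$ is even and downward if $j$ is odd.
Level-$n$ hubs have half-period $H_n$, and roots have phase zero.
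A class-$c$ source $v'$ of a level-$n$ hub $v$ has phase
\[
\phi_{v'}=\phi_v+2cH_n-\mu_n,
\]
where the constants $\mu_n$ are chosen in Step~4.
This is consistent, because a hub's phase depends only on her word.
The $k$th player on a wire leaving $v'$ has phase $\phi_{v'}+k$ and half-period $H_{n+1}$.

Wire lengths are multiples of $2H_{n+1}$, and $H_{n+1}/H_n=m^3$ is odd.
So all switches by neighbours of $v$ are due at times of the form $\phi_v+jH_n-\mu_n$.
Exactly $K=m^6$ neighbours are due at each such time, namely those fed by the class $c$ with $2c\equiv j\pmod{m^3}$.
They are due to move in the direction of $v$'s $j$th switch.
The other classes were last due at the indices $j-1,\ldots,j-m^3+1$, of which half are even.
If those classes are on schedule, they are evenly split between the two actions, and the $K$ switching neighbours decide the majority.

Define \emph{planned times} $\tau_{w,j}$ recursively.
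Hubs of level $n_1$ have planned times equal to their due times, and are made to switch at those times.
For every other $w$, take independent rate-one Poisson processes $\Pi_{w,j}$ on $\mathbb R$, one for each $j$.
The \emph{signal time} for a wire player's $j$th switch is her neighbour's $j$th planned time.
For a hub, it is the median of the planned times of the $K$ switches just described.
Let $\tau_{w,j}$ be the first point of $\Pi_{w,j}$ after the signal time, and call the wait a \emph{delay}.
Signal times depend only on players further upstream, so the delays are independent standard exponentials.
The \emph{error} of a switch is its planned time minus its due time.

\medskip
\noindent\emph{Step 4: Errors do not accumulate.}
Tracing the recursion back, each planned time uses a finite set of delays.
I claim that two switches of the same level-$n$ hub use disjoint sets of delays if their due times are not congruent modulo $g_n$.

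This is trivial at level $n_1$.
Suppose it holds at level $n+1$, and let $v$ be a hub of level $n$.
For each source of the relevant class and each $d$, switch $j$ of $v$ uses that source's switch due at
\[
\phi_v+jH_n-\mu_n-d\,g_n,
\]
together with the delays that carry it along the wire of length $dg_n$.
Distinct sources involve disjoint sets of players.
For a common source, the due times associated with $(j,d)$ and $(j',d')$ differ by
\[
(j-j')H_n-(d-d')g_n.
\]
This is not a multiple of $g_{n+1}$ if $(j-j')H_n$ is not a multiple of $g_n$.
Nor is it a multiple of $g_{n+1}$ if $j=j'$ and $d\neq d'$, because $|d-d'|<m^5$.
In both cases the two switches of the source use disjoint delays, by induction.
The wire delays are also distinct, since they belong to different wires or to different switches.
Finally, $v$ has a separate delay for each of her own switches.
The first case thus proves the claim.
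The second shows that \emph{the $K$ times entering any one median are independent}.

We now choose $\mu_{n_1-1},\ldots,\mu_{n_0}$ in turn, so that the errors $\xi$ of all level-$n$ hubs have a common distribution with
\begin{equation}\label{eq:error}
\E\exp\big(|\xi|/\sqrt{g_n}\big)\leq2.
\end{equation}
At level $n_1$ the errors are zero.
Given \eqref{eq:error} at level $n+1$, the error of a level-$n$ hub has the form $\med(\eta_1,\ldots,\eta_K)+E-\mu_n$ of Lemma~\ref{lem:median}, with $\sigma=\sqrt{g_{n+1}}=m^{5/2}\sqrt{g_n}$.
The distributions of the $\eta_k$ are the same for all these switches, and do not depend on $\mu_{n_0},\ldots,\mu_n$.
The lemma supplies $\mu_n$ such that \eqref{eq:error} holds and $|\mu_n|\leq5\sqrt{g_{n+1}}$.
For large $n_0$, \eqref{eq:ratio} then gives $|\mu_n|\leq H_n/10$.
By \eqref{eq:thirty} and \eqref{eq:error}, every error $\xi$ of a level-$n$ player, hub or not, satisfies $\E\exp(|\xi|/\sqrt{g_{n+1}})\leq30$.

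Fix a root $i$ and a time $t_0$.
Let $\mathcal A$ be the following event: for every $n<n_1$, each switch that is due within $2T_{n+1}$ of $t_0$, by a level-$n$ player upstream of $i$, has absolute error at most $H_n/10$.
At level $n$ there are at most $m^{4n}(1+2m^9g_{n+1})(4T_{n+1}+1)\leq m^{20n}$ such switches.
By \eqref{eq:ratio},
\[
1-\Prob(\mathcal A)\leq\sum_{n\geq n_0}30\,m^{20n}\exp\big(-m^{(n-5)/2}/15\big).
\]
Choose $n_0$ so that this is at most $\delta$.
The choice does not depend on $n_1$, $i$ or $t_0$.

\medskip
\noindent\emph{Step 5: Play follows the plan.}
Let the $j$th \emph{window} of $w$ be the half-open interval of length $h_w$ centred at her $j$th due time.
Within this window, let $w$ best respond at the points of $\Pi_{w,j}$.
The windows partition $\mathbb R$, so the players below level $n_1$ revise at independent rate-one Poisson times.
The network has no directed cycles and each player now has finitely many upstream players.
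The revisions therefore determine actions $Y_w(t)$ for all $t\in\mathbb R$.

For $t$ in her $j$th window, say that $w$ is \emph{on plan} at $t$ if she takes the action prescribed by switch $j$ when $t\geq\tau_{w,j}$, and the other action when $t<\tau_{w,j}$.
Assume $\mathcal A$, and let $w$ be upstream of $i$ and of level $n<n_1$.
Suppose that all her neighbours are on plan throughout $I=[t_0-a,t_0]$, where $a\leq T_{n+1}$.
I claim that she is on plan throughout $[t_0-a+2h_w,t_0]$.

Consider a window of $w$ that meets $I$.
If $w$ is a hub, the planned times of the $K$ relevant neighbours are within $H_n/5$ of its centre.
In the part of the window lying in $I$, her other neighbours do not switch and are evenly split.
If $w$ is on a wire, her neighbour has the same half-period $H_{n+1}$, a phase smaller by one, and errors of at most $H_{n+1}/10$.
In either case the signal time lies in the window.
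Moreover, within $I$ and this window, $w$'s best response is the old action before the signal time and the new action after it.

Her planned time also lies in the window, so it is her first revision after the signal time.
She therefore ends any window contained in $I$ with the prescribed action, and is on plan from then until $t_0$.
Any interval of length $2h_w$ contains a whole window, which proves the claim.

Passing along a wire and through the hub at its end shortens the interval by at most $4g_{n+1}H_{n+1}\leq T_{n+1}-T_n$.
The hubs of level $n_1$ are always on plan.
By downward induction, every level-$n$ hub upstream of $i$ is on plan throughout $[t_0-T_n,t_0]$.
In particular, $i$ is on plan at $t_0$.
If $t_0$ is more than $H/10$ from $H\Z$, this means that $Y_i(t_0)=s_H(t_0)$.
Thus $Y$ satisfies \eqref{eq:clock}.

\medskip
\noindent\emph{Step 6: Removing the prescribed actions.}
Let $\nu_{n_1}$ be the distribution of $Y(0)$, with all omitted players set to $0$.
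This profile is independent of the revision times after zero.
Run the standard dynamics of the full game from it, using those same revision times.
For a root $i$ and $t\geq0$, we have $X_i(t)=Y_i(t)$ unless a chain from $i$ reaches a hub of level $n_1$.
By \eqref{eq:chains}, the probability of this tends to zero as $n_1\to\infty$.
The space of profiles is compact, so the $\nu_{n_1}$ have a weak limit point.
By continuity in the initial distribution, it satisfies \eqref{eq:clock}.
\end{proof}

It remains to give everybody the same payoff function and to spread the oscillation through the population.
The idea is to write each player's role into the initial actions of nearby players who never move.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Apply Proposition~\ref{prop:clock} with $\delta=\varepsilon/3$, taking $H$ so large that $e^{-H/8}\leq\varepsilon/3$.
For each site $z$, choose a root $r(z)$ within a bounded distance of it.
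The \emph{type} of $z$ consists of $r(z)-z$ and of $z$'s best-response function, translated to the origin.
There are finitely many types, which we number $1,\ldots,k$.

\medskip
\noindent\emph{Step 1: Roles.}
Take $M>k+4$ with $(3M+2k+1)/M^2\leq\varepsilon/3$.
Replace each site $z$ by the \emph{cell} $Mz+\{0,\ldots,M-1\}^2$, and divide the positions in the cell as follows.
\begin{itemize}
\item The \emph{frame} consists of $F_1=\{(a,1):0\leq a<M\}\cup\{(a,0):a\neq0\}$ and $F_0=\{(0,b):b\neq1\}$.
The prescribed action is $1$ on $F_1$ and $0$ on $F_0$.
\item The \emph{label} consists of $(a,2)$ and $(a,3)$ for $1\leq a\leq k$.
The prescribed action is $1$ exactly when $a$ is the type of $z$.
\item The \emph{worker} is at $(1,4)$.
\item All other players are \emph{followers}.
They make up a fraction at least $1-\varepsilon/3$ of the cell.
\end{itemize}
A profile is \emph{valid} if all frames and labels take their prescribed actions.

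At a valid profile, define each player's \emph{intended response}.
For frame and label players it is the prescribed action.
For the worker of cell $z$ it is $\best_z$ applied to the workers' actions.
For a follower in cell $z$ it is the action of the worker in cell $r(z)$.
Choose $R\geq2M$ so that intended responses depend only on other players within sup-norm distance $R$.
Call the actions of these other players, translated to the origin, the player's \emph{view}.
Her intended response is a nondecreasing function of her view.
This function is determined by her \emph{role}, meaning her position in her cell and the type of that cell.

\medskip
\noindent\emph{Step 2: A common best response.}
Suppose the view of $i$ in one valid profile is weakly below the view of $i'$ in another.
I claim that $i$ and $i'$ have the same role.

Modulo $M$, the differences $F_1-F_0$ include every nonzero vector.
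Indeed, $(a,1)-(0,b)$ gives all vectors with nonzero second coordinate, and $(a,0)-(0,0)$ gives the rest.
So if $i$ and $i'$ have different positions, there is a nonzero displacement of size at most $R$ that takes $i$ into a copy of $F_1$ and $i'$ into a copy of $F_0$.
This contradicts the ordering of the views, so the positions agree.
Next, at least one of the two label players who choose $1$ in $i$'s cell is not $i$ herself.
The corresponding player in the cell of $i'$ must also choose $1$, so the types agree.

Now let every player's best response be $1$ exactly when her view is weakly above some view, taken from a valid profile, at which the intended response is $1$.
This rule is nondecreasing, translation invariant and of finite range.
By the claim, and because intended responses are nondecreasing within each role, it agrees with the intended response at every valid profile.

\medskip
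\noindent\emph{Step 3: The cycle.}
Start from a valid profile in which the workers have the distribution of Proposition~\ref{prop:clock} and the followers choose $0$.
The profile remains valid, and the workers evolve as in that proposition, independently of the followers' revision times.
Let $t\geq0$ be at least $H/4$ from $H\Z$.
With probability $1-e^{-H/8}$, a given follower last revised less than $H/8$ earlier, when she copied a root.
By \eqref{eq:clock}, she chooses $s_H(t)$ with probability at least $1-2\varepsilon/3$.
Hence the average of $\Prob(X_i(t)=s_H(t))$ over any cell is at least $1-\varepsilon$.

Average the distribution of $\X(2Hj)$ over $0\leq j<J$ and over translations by $\{0,\ldots,JM-1\}^2$.
Let $\nu$ be a weak limit point as $J\to\infty$.
Then $\nu$ is translation invariant.
By continuity in the initial distribution, it is unchanged by running the dynamics for time $2H$, and from $\nu$ we have $\Prob(X_i(t)=s_H(t))\geq1-\varepsilon$ for every $i$ and every $t$ as above.

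Each player therefore makes at least $1-2\varepsilon$ switches per period in expectation.
Dissatisfied players switch at rate one, so the long-run average of $u_i(1/2,t)$ is at least $(1-2\varepsilon)/(2H)$.
By bounded convergence, play cannot settle from $\nu$-almost every profile.
For $d>2$, use independent copies in parallel planes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the binary-action games studied here, complementarities and random timing are enough to make finite-range play settle on the line, but not in the plane.
What they do guarantee on every network of bounded degree is that, from a given initial distribution, play settles for almost every relative speed of the two contagions.

Two questions remain.
The cycle in Theorem~\ref{thm:plane} relies on an initial distribution with structure at every scale, and I do not know whether a translation-invariant game can cycle when initial actions are independent and identically distributed.
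Also, balls around the roots in Proposition~\ref{prop:clock} grow like $r^{9/5}$, whereas Theorem~\ref{thm:line} covers growth up to about $r\log r$.
The exact growth rate at which cycles become possible is open.

\end{document}
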